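\documentclass[preprint,1p,12pt]{elsarticle}

\usepackage{amssymb,amsmath}

\newcommand{\adj}{\mathbin{\&}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{remark}[theorem]{Remark}
\newdefinition{example}[theorem]{Example}
\newproof{proof}{Proof}

\begin{document}

\begin{frontmatter}

\title{Multi-adjoint frames in which blocks detect independent subcontexts. An optimal test with twenty cells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Arag\'on, Medina and Ram\'irez-Poussa proved that a normalized multi-adjoint context decomposes into independent subcontexts if and only if its concept lattice decomposes into independent blocks. They assumed a single lattice of truth values, boundary conditions on the conjunctors and a chain condition. We determine how far this equivalence extends. Over an arbitrary multi-adjoint frame with $n$ conjunctors, it holds for all normalized contexts, finite or infinite, as soon as it holds for those of size at most $5\times4$ and those of size at most $4\times5$. Size $3\times3$ is enough when $n=1$, and size $4\times4$ when $n=2$. We construct finite frames showing that these bounds are optimal for every $n$. It follows that the finite frames in which the equivalence holds can be recognized in polynomial time. On the other hand, no set of first-order axioms singles out the frames in which it holds, even among frames with one commutative conjunctor.
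\end{abstract}

\begin{keyword}
Formal concept analysis, multi-adjoint frame, independent subcontext, block of concepts, lower bound
\end{keyword}

\end{frontmatter}

\section{Introduction}

A table that splits into unrelated parts can be analyzed one part at a time. It is therefore useful to know whether the structure extracted from a table reflects such a splitting, and whether it can suggest one that the data do not have.

Formal Concept Analysis (FCA, for short) regards the table as a context and extracts from it a complete lattice of concepts~\cite{GW}. For Boolean tables, disjoint unions of contexts correspond to horizontal sums of lattices~\cite{GW}, and independent subcontexts can be found with the operators of possibility theory~\cite{DP}. The multi-adjoint framework~\cite{MOR} is a fuzzy extension of FCA in which attributes, objects and the relation may take values in different structures, and each cell of the table may use its own conjunctor. Steps towards decomposition in this framework were taken in~\cite{AMR24}.

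The closest work to ours is that of Arag\'on, Medina and Ram\'irez-Poussa~\cite{AMR}. They defined independent subcontexts and independent blocks, and proved that a normalized context decomposes into the former exactly when its concept lattice decomposes into the latter. Their frames consist of a single lattice whose top element is a unit for every conjunctor, and their concept lattices satisfy the ascending chain condition. They proposed the extension to more general frames as future work. We are not aware of an earlier characterization of the frames to which it is possible.

We call a frame \emph{faithful} if the equivalence holds for all its normalized contexts. No boundary, chain or finiteness condition is imposed, except that the number $n$ of conjunctors is finite, as usual. We prove that faithfulness is determined by contexts of bounded size, and we find the exact bound.
\begin{center}
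\begin{tabular}{|l|c|c|c|}
\hline
number of conjunctors & $n=1$ & $n=2$ & $n\geq3$\\ \hline
attributes $\times$ objects to be tested & $3\times3$ & $4\times4$ & $5\times4$ and $4\times5$\\ \hline
\end{tabular}
\end{center}
The upper bounds are Theorem~\ref{th.upper} and the matching lower bounds are Theorem~\ref{th.lower}. For instance, there is a finite frame in which the equivalence fails, although it holds for every normalized context with at most four attributes, whatever the number of objects. One might hope to replace this test by a weaker form of the boundary conditions. Theorem~\ref{th.fo} shows that no first-order conditions on the order and the conjunctors give an exact characterization.

Some of our tools are borrowed. Treating a fuzzy context as a Boolean one on pairs (attribute, degree) and (object, degree) goes back to Pollandt~\cite{Pol} and B\v{e}lohl\'avek~\cite{Bel}, and viewing each cell as a Galois connection is the approach of P\'ocs~\cite{Pocs}. The shortening of cycles in Lemma~\ref{lem.cycles} is a standard argument for bipartite tournaments~\cite{BG}. Section~\ref{sec.fo} rests on the classical fact that first-order logic cannot express the parity of a cycle~\cite{Lib}.

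The paper is arranged as follows. Section~\ref{sec.pre} collects the required notions. Section~\ref{sec.col} translates both kinds of decomposition into combinatorial terms. The upper bounds are proved in Section~\ref{sec.upper} and the lower bounds in Section~\ref{sec.lower}. Section~\ref{sec.fo} deals with axiomatizations, and Section~\ref{sec.con} gives conclusions and open questions.

\section{Preliminaries}\label{sec.pre}

We begin with the multi-adjoint setting of~\cite{MOR}.

\begin{definition}
A \emph{multi-adjoint frame} $\cL=(L_1,L_2,P,\adj_1,\dots,\adj_n)$ consists of two complete lattices $L_1,L_2$, a poset $P$ and \emph{conjunctors} $\adj_i\colon L_1\times L_2\to P$ for which there are mappings $\swarrow^i$, $\nwarrow_i$ satisfying
\[
x\leq z\swarrow^i y\quad\text{iff}\quad x\adj_i y\leq z\quad\text{iff}\quad y\leq z\nwarrow_i x .
\]
A \emph{context} is a tuple $\cC=(A,B,R,\sigma)$, where $A$ (attributes) and $B$ (objects) are non-empty sets, $R\colon A\times B\to P$ and $\sigma\colon A\times B\to\{1,\dots,n\}$.
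\end{definition}

Throughout, $L_1$, $L_2$ and $P$ have at least two elements. All least elements are written $\bot$ and all greatest elements $\top$. The poset $P$ has a least element, namely $\bot\adj_i y=x\adj_i\bot$. When $P$ is a complete lattice, the conjunctors are the mappings that preserve arbitrary suprema in each argument. A conjunctor has \emph{zero-divisors} if $x\adj_i y=\bot$ for some $x,y\neq\bot$.

Attributes will be called \emph{rows}, objects \emph{columns}, and both \emph{lines}. A context has \emph{size at most $p\times q$} if $|A|\leq p$ and $|B|\leq q$. It is \emph{normalized} if, on every line, $R$ takes both the value $\bot$ and some other value.

The \emph{concept lattice} $\cM$ of $\cC$ consists of the pairs $\langle g,f\rangle\in L_2^B\times L_1^A$ with
\[
f(a)=\inf_{b\in B}R(a,b)\swarrow^{\sigma(a,b)}g(b),\qquad
g(b)=\inf_{a\in A}R(a,b)\nwarrow_{\sigma(a,b)}f(a),
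\]
ordered by their \emph{extents} $g$. We will use the following part of the fundamental theorem.

\begin{theorem}[\cite{MOR}]\label{th.basic}
The lattice $\cM$ is complete, and there are mappings $\alpha\colon A\times L_1\to\cM$ and $\beta\colon B\times L_2\to\cM$, with infimum-dense and supremum-dense images respectively, such that
\[
\beta(b,y)\preceq\alpha(a,x)\quad\text{if and only if}\quad x\adj_{\sigma(a,b)}y\leq R(a,b).
\]
\end{theorem}

Next we recall the two notions of decomposition. An element of a bounded lattice will be called \emph{proper} if it is neither the top nor the bottom.

\begin{definition}[\cite{AMR}]
A normalized context has a \emph{decomposition into independent subcontexts} if there are partitions $\{A_\lambda\}_{\lambda\in\Lambda}$ of $A$ and $\{B_\lambda\}_{\lambda\in\Lambda}$ of $B$ into at least two non-empty sets such that, whenever $a\in A_\lambda$, $b\in B_\mu$ and $\lambda\neq\mu$, we have $R(a,b)=\bot$ and $\adj_{\sigma(a,b)}$ has no zero-divisors.
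\end{definition}

It is also required in~\cite{AMR} that $R$ be different from $\bot$ somewhere on each $A_\lambda\times B_\lambda$. This follows from normalization.

\begin{definition}[\cite{AMR}]
A \emph{block} of a bounded lattice $M$ is a sublattice $K\neq M$ that has a proper element and contains every proper element of $M$ comparable with one of its own proper elements. A \emph{decomposition into independent blocks} is a family of blocks with union $M$, no two of which share a proper element. Here ``proper'' always refers to $M$.
\end{definition}

In both cases we will simply say that the context or the lattice \emph{decomposes}.

\begin{remark}\label{rem.split}
A bounded lattice decomposes if and only if its proper elements can be split into non-empty sets $K_1$ and $K_{-1}$ with no comparabilities between them. Given a decomposition, take as $K_1$ the proper elements of one block. Conversely, the sets $K_{\pm1}\cup\{\bot,\top\}$ are independent blocks.
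\end{remark}

\section{Faithful frames and two-colourings}\label{sec.col}

The following is the central notion of the paper.

\begin{definition}
A \emph{counterexample} over a frame $\cL$ is a normalized context $\cC$ such that exactly one of $\cC$ and $\cM$ decomposes. The frame is \emph{faithful} if it has no counterexample.
\end{definition}

It will be convenient to regard a context as a matrix. An \emph{entry} is a pair $t=(i,z)\in\{1,\dots,n\}\times P$, and the entry in the cell $(a,b)$ is $(\sigma(a,b),R(a,b))$. Each entry defines the relation
\[
I_t=\{(x,y)\in L_1\times L_2\mid x\adj_i y\leq z\},
\]
which contains all pairs with $x=\bot$ or $y=\bot$. We call $t$ \emph{trivial} if $I_t$ contains no other pair, \emph{zero} if $z=\bot$, and \emph{void} if it is both zero and trivial. Thus $(i,\bot)$ is void exactly when $\adj_i$ has no zero-divisors.

Every frame has a non-zero entry $F$ with $I_F=L_1\times L_2$, since we can take $(1,z)$ with $z\neq\bot$ and $z\geq\top\adj_1\top$. We fix such an entry.

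A context is \emph{connected} if the bipartite graph whose vertices are its lines and whose edges are its non-void cells is connected. By definition, a normalized context decomposes if and only if it is not connected. The next notion plays the same role for the lattice.

\begin{definition}\label{def.fit}
A \emph{row label} is a mapping $\rho\colon L_1\to\{-1,0,1\}$ and a \emph{column label} is a mapping $\tau\colon L_2\to\{-1,0,1\}$, both vanishing at $\bot$. An entry $t$ \emph{fits} $(\rho,\tau)$ if, for all $x$ and $y$,
\begin{itemize}
\item[(F1)] $\rho(x)\tau(y)=0$ implies $(x,y)\in I_t$;
\item[(F2)] $\rho(x)\tau(y)=-1$ implies $(x,y)\notin I_t$.
\end{itemize}
A fitting entry \emph{shows the colour} $\eps\in\{1,-1\}$ if $\rho(x)=\tau(y)=\eps$ for some $(x,y)\in I_t$.

A \emph{labelling} of a context assigns labels $\rho_a,\tau_b$ to its lines so that the entry in each cell $(a,b)$ fits $(\rho_a,\tau_b)$. A line, or the whole context, shows the colours shown by its cells. A \emph{two-colouring} is a labelling that shows both colours.
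\end{definition}

\begin{proposition}\label{prop.col}
The concept lattice of a context decomposes if and only if the context has a two-colouring. In every two-colouring,
\begin{equation}\label{eq.zero}
\rho_a(x)=0\quad\text{iff}\quad\{x\}\times L_2\subseteq I_t\text{ for every entry $t$ of the row $a$},
\end{equation}
and symmetrically for columns.
\end{proposition}
\begin{proof}
Consider a two-colouring. One implication in~\eqref{eq.zero} is (F1). For the other, if $\rho_a(x)=\eps\neq0$, choose $(b,y)$ with $\tau_b(y)=-\eps$ and apply (F2). By Theorem~\ref{th.basic}, it follows that $\rho_a(x)=0$ exactly when $\alpha(a,x)$ is the top, and $\tau_b(y)=0$ exactly when $\beta(b,y)$ is the bottom.

Let $c$ be a proper concept. By density, there are pairs $(a,x)$ and $(b,y)$ with non-zero labels and $\beta(b,y)\preceq c\preceq\alpha(a,x)$. By (F2), all such pairs have the same label, say $\chi(c)$. Two comparable proper concepts share one of these pairs, so $\chi$ agrees on them. If the cell $(a,b)$ shows $\eps$ at $(x,y)$, then $\alpha(a,x)$ is proper and $\chi(\alpha(a,x))=\eps$. Hence $\cM$ decomposes, by Remark~\ref{rem.split}.

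Conversely, let $K_{\pm1}$ be as in that remark. Put $\rho_a(x)=0$ if $\alpha(a,x)$ is the top, $\rho_a(x)=-1$ if $\alpha(a,x)\in K_{-1}$, and $\rho_a(x)=1$ otherwise. Define $\tau_b$ in the same way, using $\beta$ and the bottom. Then (F1) is clear. If $\beta(b,y)\preceq\alpha(a,x)$ and both labels are non-zero, then the two concepts are proper and comparable, which gives (F2). By density, each element of $K_\eps$ lies between two such concepts, so the colour $\eps$ is shown.\qed
\end{proof}

\begin{remark}\label{rem.abs}
The following facts are immediate from Definition~\ref{def.fit}.
\begin{enumerate}
\item If $t$ fits $(\rho,\tau)$ and does not show $-1$, then it still fits, and shows the same colours, when one or both labels are replaced by their absolute values.
\item The entry $F$ fits $(\eps|\rho|,\eps|\tau|)$, and it shows $\eps$ unless one of the labels is identically zero.
\item All the notions above are invariant under \emph{transposition}, which exchanges $L_1$ with $L_2$, the arguments of the conjunctors, and rows with columns.
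\end{enumerate}
\end{remark}

One direction of the equivalence can now be settled.

\begin{lemma}\label{lem.easy}
If some non-zero entry is trivial, then $\cL$ has a $2\times2$ counterexample. Otherwise:
\begin{enumerate}
\item The counterexamples are exactly the connected normalized contexts that have a two-colouring.
\item If all the labels of a two-colouring of a counterexample vanish only at $\bot$, then some line shows both colours.
\end{enumerate}
\end{lemma}
\begin{proof}
If $t=(i,z)$ is non-zero and trivial, then $o=(i,\bot)$ is void. The context $\left(\begin{smallmatrix}t&o\\o&t\end{smallmatrix}\right)$ decomposes, but none of its cells can show a colour.

Now assume that no non-zero entry is trivial. Then a non-void cell shows a colour whenever its two labels vanish only at $\bot$. Given a disconnected normalized context, split its lines into two non-empty parts with only void cells between them. Let the labels be equal to $1$ outside $\bot$ on one part, and to $-1$ outside $\bot$ on the other. This is a two-colouring, so the context is not a counterexample, and the first item follows from Proposition~\ref{prop.col}.

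In the second item every non-void cell shows a colour. If no line showed both, connectedness would force all these colours to be equal.\qed
\end{proof}

The first case of the next result is the theorem of~\cite{AMR}, here without the chain condition. The second shows that the boundary conditions are not necessary. It applies, for instance, to $x\adj y=x^2y$ on $[0,1]$.

\begin{proposition}
A frame is faithful in each of the following cases.
\begin{enumerate}
\item $L_1=L_2=P$ and $x\adj_i\top=\top\adj_i x=x$ for all $i$ and $x$.
\item $L_1$ and $L_2$ are chains, no non-zero entry is trivial, and $x\adj_i\top\neq\bot$ and $\top\adj_i y\neq\bot$ for all $i$ and all $x,y\neq\bot$.
\end{enumerate}
\end{proposition}
\begin{proof}
In both cases no non-zero entry is trivial. Every line of a normalized context has a zero entry, so (F1) forces all labels to vanish only at $\bot$. By Lemma~\ref{lem.easy} and symmetry, it suffices to see that no row shows both colours.

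In the first case, a non-zero entry $t=(i,z)$ of the row has $(x,z)\in I_t$ for all $x$. Hence the row label is constant outside $\bot$. In the second case, suppose that two cells of the row show colours at $(x,y)$ and $(x',y')$, with $x\leq x'$. The relation of the second cell contains $(x,y')$, so the two colours agree.\qed
\end{proof}

However, one boundary condition alone is not sufficient.

\begin{example}\label{ex.one}
Let $L_1=L_2=P=\{\bot,p,q,\top\}$ be the Boolean lattice with four elements. Put $x\adj y=x$ if $y\neq\bot$, and $x\adj\bot=\bot$. We denote this frame by $\cL^{(1)}$. Its zero entry is void and no other entry is trivial. The context
\[
\begin{array}{c|ccc}
R&b_1&b_2&b_3\\ \hline
a_1&\bot&q&q\\
a_2&p&\bot&q\\
a_3&p&q&\bot
\end{array}
\]
is normalized and connected. Its extents are the characteristic functions of $\varnothing$, $\{b_1\}$, $\{b_2\}$, $\{b_3\}$, $\{b_2,b_3\}$ and $B$. Since $\{b_1\}$ is comparable with no other proper extent, the context is a counterexample.

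A normalized context over $\cL^{(1)}$ with two rows has exactly one non-void cell in each column, so it is disconnected. The same happens with two columns. By Lemma~\ref{lem.easy}, every counterexample has at least three rows and at least three columns.\qed
\end{example}

\section{Small counterexamples in arbitrary frames}\label{sec.upper}

This section bounds the size of a smallest counterexample. We first show that Example~\ref{ex.one} is the worst case for one conjunctor.

\begin{proposition}\label{prop.one}
A frame with one conjunctor that is not faithful has a counterexample of size at most $3\times3$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem.easy}, we may assume that no non-zero entry is trivial and fix a two-coloured counterexample. Let $w$ be the only zero entry. It occurs in every line, and $I_w\subseteq I_t$ for every entry $t$.

If $w$ is void, then all labels vanish only at $\bot$, so some line shows both colours. Say that it is a row with label $\rho$, and that non-zero entries $t,t'$ show opposite colours at $(\rho,\tau)$ and $(\rho,\tau')$. Then the following is a counterexample:
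\[
\begin{array}{c|ccc}
&\tau&\tau'&\tau'\\ \hline
\rho&w&t'&t'\\
\rho&t&w&t'\\
\rho&t&t'&w
\end{array}
\]

If $w$ is not void, then every context is connected. By~\eqref{eq.zero}, every row label vanishes exactly on $\{x\mid\{x\}\times L_2\subseteq I_w\}$, and similarly for columns. Since $I_w\subseteq I_t$ for all $t$, the entry $w$ fits every pair $(\rho_a,\tau_b)$, and a colour shown by a zero cell is also shown by the non-zero cells of its row. Hence there are non-zero cells, with entries $t$ and $t'$, showing opposite colours. With the labels of those cells, $\left(\begin{smallmatrix}t&w\\w&t'\end{smallmatrix}\right)$ is a counterexample.\qed
\end{proof}

We call a context \emph{small} if it has size at most $4\times4$. Until the end of the proof of Proposition~\ref{prop.main}, we assume the following.
\begin{itemize}
\item[(H)] The frame $\cL$ has a counterexample, but no small one.
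\end{itemize}
By Lemma~\ref{lem.easy}, no non-zero entry is trivial. Fix a counterexample $\cC$ and a two-colouring of it. Let $\cR$ and $\cT$ be its sets of row and column labels, regarded as disjoint. Every pair in $\cR\times\cT$ is fitted by some entry. We will build new contexts from these labels, and they need not be subcontexts of $\cC$.

\begin{definition}
A label is \emph{light} if it vanishes only at $\bot$ and the frame has a void entry. Otherwise it is \emph{heavy}. A \emph{square} is a labelled normalized $2\times2$ context with labels in $\cR\cup\cT$, repetitions being allowed.
\end{definition}

A void entry fits a pair of labels if and only if both are light. A line with a heavy label therefore has no void cell, and consequently
\begin{equation}\label{eq.heavy}
\text{a labelled normalized context with a heavy label is connected.}
\end{equation}
Two squares can be \emph{joined} by placing them along the diagonal of a $4\times4$ matrix and filling the other cells with any fitting entries. The result is labelled and normalized.

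The next two lemmas record the first consequences of (H).

\begin{lemma}\label{lem.show}
A zero entry that fits a pair in $\cR\times\cT$ is void or shows a colour. Moreover, no label in $\cR\cup\cT$ is identically zero, and every square shows a colour.
\end{lemma}
\begin{proof}
Suppose that a non-void zero entry $w$ fits $(\rho,\tau)$ and shows no colour. Then $I_w=\{(x,y)\mid\rho(x)\tau(y)=0\}$. If neither label is identically zero, then $\left(\begin{smallmatrix}F&w\\w&F\end{smallmatrix}\right)$, with row labels $|\rho|,-|\rho|$ and column labels $|\tau|,-|\tau|$, is a small counterexample.

Otherwise $I_w=L_1\times L_2$. Take a submatrix of $\cC$ of size at most $2\times2$ that shows both colours. Append two rows and two columns with identically zero labels, and fill the new cells with $w$ and $F$ in a chessboard pattern. The result is normalized, and it is connected because the new cells are not void. It is again a small counterexample, so the first assertion holds.

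If a line of $\cC$ had an identically zero label, a zero entry of that line would contradict the first assertion. Finally, if a square showed no colour, both of its zero cells would be void. All its labels would then be light, and its non-zero cells, which are not trivial, would show a colour.\qed
\end{proof}

\begin{lemma}\label{lem.light}
In a labelled normalized context whose labels are all light, no line shows both colours. In particular, $\cR\cup\cT$ contains a heavy label.
\end{lemma}
\begin{proof}
Suppose, by symmetry, that a row with label $\rho$ shows both colours. Choose a non-zero entry $t$ in it, at a column label $\tau$. It shows a colour, and some entry $t'$ of the row, at a column label $\tau'$, shows the opposite one. In particular, $t'$ is not void. The column of $t'$ has a non-zero entry $t''$, at a row label $\rho'$. If $o$ is a void entry, then
\[
\begin{array}{c|cccc}
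&\tau&\tau&\tau'&\tau'\\ \hline
\rho&t&o&t'&t'\\
\rho&o&t&t'&t'\\
\rho'&o&o&t''&o\\
\rho'&o&o&o&t''
\end{array}
\]
is a small counterexample, against (H). The last assertion now follows from Lemma~\ref{lem.easy}(2).\qed
\end{proof}

The following technical result will allow us to handle infinitely many labels.

\begin{lemma}\label{lem.rect}
Let $\rho,\rho'$ be row labels with the same image, and $\tau,\tau'$ column labels with the same image. If $t$ fits $(\rho,\tau)$, $(\rho',\tau)$ and $(\rho',\tau')$, then it fits $(\rho,\tau')$.
\end{lemma}
\begin{proof}
Condition (F1) is inherited from $(\rho,\tau)$ and $(\rho',\tau')$. Suppose that $(x,y)\in I_t$, $\rho(x)=\eps\neq0$ and $\tau'(y)=-\eps$. By (F2) for the three given pairs, $\tau(y)\in\{0,\eps\}$, $\rho'(x)\in\{0,-\eps\}$, and one of these two values is zero.

If $\tau(y)=0$, choose $x'$ with $\rho'(x')=\eps$. Then $(x',y)\in I_t$ by (F1), which violates (F2) for $(\rho',\tau')$. If $\rho'(x)=0$, choose $y'$ with $\tau(y')=-\eps$. Then $(x,y')\in I_t$, which violates (F2) for $(\rho,\tau)$.\qed
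\end{proof}

Define a directed graph on $\cR\cup\cT$ by writing $\rho\to\tau$ if some zero entry fits $(\rho,\tau)$, and $\tau\to\rho$ if some non-zero entry does. Each pair in $\cR\times\cT$ carries at least one of these two arcs. Since $\cC$ is normalized, every vertex has an incoming and an outgoing arc. A label is \emph{cyclic} if it lies on a directed closed walk of positive length.

\begin{lemma}\label{lem.cycles}
The following statements hold.
\begin{enumerate}
\item A label is cyclic if and only if it occurs in a square.
\item Every label reaches a cyclic label and is reached from a cyclic label.
\item Some square has a heavy label.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Squares correspond to closed walks of length four. Let $v_0\to v_1\to\cdots\to v_0$ be a shortest closed walk through $v_0$. Its length is even. If it were at least six, an arc between $v_0$ and $v_3$, in either direction, would give a shorter one. So its length is two or four, and a walk of length two can be traversed twice.

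(2) From the given label we reach an infinite walk $\rho_1\to\tau_1\to\rho_2\to\tau_2\to\cdots$. Suppose that none of its vertices is cyclic. For $i<j$ there is no arc $\tau_j\to\rho_i$, so some zero entry $w_{ij}$ fits $(\rho_i,\tau_j)$. There are only $n$ zero entries and finitely many possible images of a label. By Ramsey's theorem~\cite{Ram}, there are indices $i<j<k<l$ such that $w_{ij}=w_{il}=w_{kl}$, the labels $\rho_i,\rho_k$ have the same image, and the labels $\tau_j,\tau_l$ have the same image. Lemma~\ref{lem.rect} gives $\rho_k\to\tau_j$. Since $\tau_j$ reaches $\rho_k$, this is a contradiction. Transposition reverses all arcs and gives the other half.

(3) Let $h$ be a heavy label, given by Lemma~\ref{lem.light}. By (1) and (2), it is reached from a square $Q^-$ and reaches a square $Q^+$. If one of them has a heavy label, we are done. Otherwise a void entry gives an arc from a row label of $Q^+$ to a column label of $Q^-$. Then $h$ is cyclic and (1) applies.\qed
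\end{proof}

After changing the sign of all labels if necessary, we may assume that a square with a heavy label shows the colour $1$. We now locate the other colour.

\begin{lemma}\label{lem.locate}
Every square shows $1$, and no entry shows $-1$ at a pair of cyclic labels. Some entry shows $-1$ at a pair in $\cR\times\cT$ with exactly one cyclic label.
\end{lemma}
\begin{proof}
A square showing $-1$, joined with the square just chosen, would be a small counterexample by~\eqref{eq.heavy}. Hence, by Lemma~\ref{lem.show}, every square shows $1$ and none shows $-1$.

Suppose that $t$ shows $-1$ at a pair $(\rho,\tau)$ of cyclic labels. Join a square containing $\rho$ with a square containing $\tau$, placing $t$ in the corresponding off-diagonal cell. This context shows both colours, so by (H) and~\eqref{eq.heavy} all its labels are light. Let $t'$ be a non-zero entry in the row of that cell. Repeating the labels of $t'$ and using a void entry $o$, we obtain a square $\left(\begin{smallmatrix}t'&o\\o&t'\end{smallmatrix}\right)$, so $t'$ shows $1$. This contradicts Lemma~\ref{lem.light}.

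Suppose now that the last assertion fails. Then no entry shows $-1$ at a pair containing a cyclic label. Take a cell of $\cC$ that shows $-1$, with entry $t$ and labels $\rho,\tau$. Neither label is cyclic. They are joined by an arc, so there is a square $Q^-$ that reaches both and a square $Q^+$ that is reached from both. Choose a zero cell of $Q^\pm$, with entry $w^\pm$ and labels $\rho^\pm,\tau^\pm$. As $\rho$ and $\tau$ are not cyclic, we must have
\[
\rho^-\to\tau\to\rho^+\qquad\text{and}\qquad\tau^-\to\rho\to\tau^+ .
\]
Let $q^-,q^+,s^-,s^+$ be entries giving these four arcs, in this order. Thus $q^-,s^+$ are zero and $q^+,s^-$ are non-zero. By Remark~\ref{rem.abs},
\[
\begin{array}{c|ccc}
&|\tau^-|&\tau&|\tau^+|\\ \hline
|\rho^-|&w^-&q^-&F\\
\rho&s^-&t&s^+\\
|\rho^+|&F&q^+&w^+
\end{array}
\]
is a labelled context. It is normalized, $t$ shows $-1$ and $F$ shows $1$. Since there is no arc $\rho\to\tau^-$, one of $\rho$ and $|\tau^-|$ is heavy. We have obtained a small counterexample, against (H).\qed
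\end{proof}

We can now determine what (H) implies, both for the size of a counterexample and for the number of conjunctors.

\begin{proposition}\label{prop.main}
Under {\rm(H)}, the frame has a counterexample of size $5\times4$ or $4\times5$, and $n\geq3$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem.locate}, and after transposing if necessary, an entry $t$ shows $-1$ at a pair $(\rho,\tau)$ where $\tau$ is cyclic and $\rho$ is not. Consider a square that reaches $\rho$ and a square reached from $\rho$. Since $\rho$ is not cyclic, they provide cyclic column labels with
\[
\tau^-\to\rho\to\tau^+ .
\]
Let the non-zero entry $s^-$ and the zero entry $s^+$ give these arcs. We may take $(\tau^-,s^-)=(\tau,t)$ if $t$ is non-zero, and $(\tau^+,s^+)=(\tau,t)$ if $t$ is zero. Thus one of $s^-,s^+$ shows $-1$. There is no arc $\rho\to\tau^-$, so one of $\rho,\tau^-$ is heavy. Each context built below contains both labels, and is therefore connected by~\eqref{eq.heavy}.

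Let $Q^\pm$ be a square containing $\tau^\pm$. Join $Q^-$ and $Q^+$, and append a row with label $\rho$. Place $s^-$ and $s^+$ in this row, under $\tau^-$ and $\tau^+$, and complete it with fitting entries. This is a $5\times4$ counterexample.

To prove that $n\geq3$, we exhibit three different zero entries. The column of $\tau^-$ in $Q^-$ has a zero entry $w$, at a row label $\rho^-$. The column of $\tau^+$ in $Q^+$ has a zero entry $w^+$, at a row label $\rho^+$. We have $\rho^-\to\tau^-\to\rho\to\tau^+$ and $\rho$ is not cyclic, so there is no arc $\tau^+\to\rho^-$. Hence a zero entry $w^-$ fits $(\rho^-,\tau^+)$. By Lemma~\ref{lem.locate}, none of $w,w^-,w^+$ shows $-1$ at these pairs. We claim that $s^+$, $w^-$ and $w^+$ are pairwise different.

First, $s^+$ shows $-1$. Otherwise $s^-$ does, and
\[
\begin{array}{c|cc}
&\tau^-&|\tau^+|\\ \hline
\rho&s^-&s^+\\
|\rho^-|&w&F
\end{array}
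\]
is a small counterexample. Fix $(x,y)\in I_{s^+}$ with $\rho(x)=\tau^+(y)=-1$. Since $w^\pm$ fits $(\rho^\pm,\tau^+)$ without showing $-1$, for every $x'\in L_1$ we have
\begin{equation}\label{eq.w}
(x',y)\in I_{w^\pm}\quad\text{iff}\quad\rho^\pm(x')=0 .
\end{equation}

Suppose that $w^\pm=s^+$ for one of the two signs. Then~\eqref{eq.w} gives $\rho^\pm(x)=0$, so $\{x\}\times L_2\subseteq I_{s^+}$. As $\rho(x)=-1$, the label $\tau^+$ never takes the value $1$. Hence $w^\pm$ shows no colour at $(\rho^\pm,\tau^+)$, and it is void by Lemma~\ref{lem.show}. This is impossible, because $s^+$ shows a colour at $(\rho,\tau^+)$.

Finally, suppose that $w^-=w^+$. Then $|\rho^-|=|\rho^+|$ by~\eqref{eq.w}. In $Q^+$, change the label of the row of $w^+$ to $|\rho^+|$. Append a column with label $\tau^-$ that has $w$ in this row, and a row with label $\rho$ that has $s^-$ and $s^+$ under $\tau^-$ and $\tau^+$. Fill the two remaining cells with fitting entries. The result is normalized, $Q^+$ shows $1$ and $s^+$ shows $-1$. It is a $3\times3$ counterexample, against (H).\qed
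\end{proof}

We now drop (H). Propositions~\ref{prop.one} and~\ref{prop.main} together give the announced characterization.

\begin{theorem}\label{th.upper}
A multi-adjoint frame with $n$ conjunctors is faithful if and only if it has no counterexample
\begin{itemize}
\item of size at most $3\times3$, when $n=1$;
\item of size at most $4\times4$, when $n=2$;
\item of size at most $5\times4$ or at most $4\times5$, when $n\geq3$.
\end{itemize}
\end{theorem}

\begin{corollary}
Whether a finite frame, given by its order relations and operation tables, is faithful can be decided in polynomial time.
\end{corollary}
\begin{proof}
There are $O((n|P|)^{20})$ contexts to examine. The concepts of each one can be listed by trying at most $|L_2|^5$ extents, and the condition of Remark~\ref{rem.split} is a connectivity test.\qed
\end{proof}

\section{Optimality of the bounds}\label{sec.lower}

In this section we construct frames $\cL^{(2)}$ and $\cL^{(3)}$, with two and three conjunctors, that attain the bounds of Theorem~\ref{th.upper}.

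Let $X=\{1,2,3,c,r,s\}$ be a set of six symbols, let $L_1=L_2=2^X$, and let $P$ be the chain $p_0<p_1<p_2$. Two relations $Z\subseteq N\subseteq X\times X$ define the operator
\[
x\adj y=\begin{cases}
p_0&\text{if }x\times y\subseteq Z,\\
p_1&\text{if }x\times y\subseteq N\text{ and }x\times y\not\subseteq Z,\\
p_2&\text{otherwise.}
\end{cases}
\]
It preserves suprema in each argument, so it is a conjunctor. Its three entries have relations $\{(x,y)\mid x\times y\subseteq J\}$, where $J$ is $Z$, $N$ or $X\times X$. We name these entries $Z$, $N$ and $F$, and treat them as subsets of $X\times X$. The entry $Z$ is zero and the entry $N$ is non-zero, so they are different entries even if they are equal as sets.

For $U,V\subseteq X$, write $[U,V]=(U\times X)\cup(X\times V)$. The two frames are defined in Table~\ref{tab.frames}. The entry $N_3$ will also be written $F$.

\begin{table}[ht]
\centering
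\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|l|l|}
\hline
frame&$k$&$Z_k$&$N_k$\\ \hline
$\cL^{(2)}$&1&$[\{1\},\{c\}]\cup\{(2,r)\}$&$[\{1,2\},\{c\}]$\\
&2&$[\{2\},\varnothing]\cup\{(s,s)\}$&$[\{2\},\varnothing]\cup\{(s,s)\}$\\ \hline
$\cL^{(3)}$&1&$[\{1\},\{c\}]\cup\{(r,r)\}$&$[\{1,3\},\{c\}]\cup\{(r,r)\}$\\
&2&$[\{2\},\varnothing]\cup\{(r,r)\}$&$[\{2\},\varnothing]\cup\{(r,r)\}$\\
&3&$[\{3\},\varnothing]\cup\{(r,r),(s,s)\}$&$X\times X$\\ \hline
\end{tabular}
\caption{The relations defining the conjunctors $\adj_k$.}\label{tab.frames}
\end{table}

These frames have no trivial entry. Hence their counterexamples are exactly the normalized contexts with a two-colouring. The next lemma lets us work with symbols instead of subsets.

\begin{lemma}\label{lem.atoms}
A context over $\cL^{(2)}$ or $\cL^{(3)}$ has a two-colouring if and only if there are mappings $\rho_a,\tau_b\colon X\to\{-1,0,1\}$ that satisfy {\rm(F1)} and {\rm(F2)} in every cell and show both colours, with the subset $J$ of $X\times X$ in place of $I_t$.
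\end{lemma}
\begin{proof}
Restrict a two-colouring to singletons. Conditions (F1) and (F2) are preserved. Suppose that the cell $(a,b)$ shows $\eps$ at $(x,y)$. By~\eqref{eq.zero}, there are $\xi\in x$ and $\eta\in y$ whose singletons have non-zero labels. Both labels equal $\eps$, by (F2) applied to $(\{\xi\},y)$ and $(x,\{\eta\})$. So $\eps$ is still shown.

Conversely, give a subset the label $0$ if all its elements have label $0$, the label $-1$ if one of them has label $-1$, and the label $1$ otherwise. Then (F1) is clear. If $x\times y\subseteq J$ and both subsets have non-zero labels, then all non-zero labels of their elements coincide, which gives (F2).\qed
\end{proof}

In the next example and proposition, labels are understood in this sense. A row has \emph{type $k$} if $\rho_a(k)=0$. A column is a \emph{$c$-column} if $\tau_b(c)=0$, and an \emph{$s$-column} if $\tau_b(s)=-1$.

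\begin{example}\label{ex.two}
Consider the following normalized contexts, over $\cL^{(2)}$ and $\cL^{(3)}$ respectively:
\[
\begin{array}{c|cccc}
&c&c&s&s\\ \hline
1&Z_1&F&Z_1&Z_1\\
1&F&Z_1&Z_1&Z_1\\
2^*&N_1&N_1&Z_2&N_2\\
2^*&N_1&N_1&N_2&Z_2
\end{array}
\qquad\qquad
\begin{array}{c|cccc}
&c&c&s&s\\ \hline
1&Z_1&F&Z_1&Z_1\\
1&F&Z_1&Z_1&Z_1\\
2&F&F&Z_2&N_2\\
2&F&F&N_2&Z_2\\
3^*&N_1&N_1&Z_3&Z_3
\end{array}
\]
The margins describe the labels. A row marked $k$ has $\rho(k)=0$, and a starred row also has $\rho(s)=-1$. A column marked $c$ has $\tau(c)=0$, and a column marked $s$ has $\tau(s)=-1$. All other values are $1$.

Each entry in a row of type $k$ contains $\{k\}\times X$, and each entry in a $c$-column contains $X\times\{c\}$, so (F1) holds. A symbol with label $-1$ is related only to symbols with label $0$, except for the pair $(s,s)$ where a starred row meets an $s$-column. Hence (F2) holds and $-1$ is shown. The entries $F$ show $1$. Both contexts are therefore counterexamples.\qed
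\end{example}

We now prove that none of these rows and columns can be saved, even by choosing different entries and labels.

\begin{proposition}\label{prop.lower}
Every counterexample over $\cL^{(2)}$ has at least four rows and at least four columns. Every counterexample over $\cL^{(3)}$ has at least five rows and at least four columns.
\end{proposition}
\begin{proof}
Fix a counterexample and labels as in Lemma~\ref{lem.atoms}. Call $\xi$ \emph{universal} in an entry if the entry contains $\{\xi\}\times X$. By (F1), a symbol on which $\rho_a$ vanishes is universal in every entry of the row $a$. Each row contains some $Z_k$, whose only universal symbol is $k$. Hence a row has at most one type, and its label vanishes on no other symbol. Similarly, $\tau_b$ can vanish only at $c$, and a $c$-column contains only the entries $Z_1$, $N_1$ and $F$.

\smallskip
\emph{Step 1. Over $\cL^{(2)}$, some row does not have type $2$.}
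Otherwise $Z_1$ does not occur, so every column contains $Z_2$ and no column label vanishes. In a cell with entry $Z_2$ or $N_2$ we have $\rho_a(s)=\tau_b(s)$, and only this colour is shown. An entry $N_1$ or $F$ contains $[\{1\},\{c\}]$, and $\rho_a(1)$ and $\tau_b(c)$ are non-zero. In such a cell, all non-zero values of $\rho_a$ and $\tau_b$ therefore coincide. Thus $\rho_a(s)=\tau_b(s)$ for all $a$ and $b$, and this common value is the only colour shown, which is a contradiction.

\smallskip
\emph{Step 2. We may assume that $\tau_b(r)=1$ for all $b$.}
Over $\cL^{(3)}$, every entry contains $(r,r)$, and $\rho_a(r)\neq0$. Over $\cL^{(2)}$, every entry contains $(2,r)$, and $\rho_a(2)\neq0$ for some $a$ by Step 1. In both cases (F2) shows that $\tau_b(r)$ does not depend on $b$. We change all signs if necessary.

\smallskip
\emph{Step 3. If the column $b$ contains $Z_1$ or $N_1$, then $\tau_b(c)\neq-1$.}
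Such an entry, say in the row $a$, contains $(\xi,r)$ for two different symbols $\xi$. One of them has $\rho_a(\xi)\neq0$, and then $\rho_a(\xi)=1$ by Step 2. The entry also contains $(\xi,c)$, so (F2) applies.

\smallskip
\emph{Step 4. Every row has a type, and every column is either a $c$-column or an $s$-column, but not both.}
Let the cell $(a^*,b^*)$ show $-1$ at $(\xi,\eta)$. By Step 2, its entry does not contain $(\xi,r)$. So $\xi$ is not universal in it and $\eta\neq r$. By Step 3 and Table~\ref{tab.frames}, the only remaining possibility is $\xi=\eta=s$, with entry $Z_2$ or $N_2$ over $\cL^{(2)}$, and with entry $Z_3$ over $\cL^{(3)}$. In particular, $b^*$ is an $s$-column and $\rho_{a^*}(s)=-1$.

The label of an $s$-column $b$ takes both values $1$ and $-1$. By (F2), $\rho_a$ must vanish on every symbol that is universal in the entry at $(a,b)$. Hence an $s$-column contains neither $N_1$ nor $F$, which have several universal symbols. Moreover, every entry has a universal symbol, so the column $b^*$ gives a type to every row. The type of $a^*$ is $2$ over $\cL^{(2)}$ and $3$ over $\cL^{(3)}$.

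The row $a^*$ thus does not contain $Z_1$, and each of its entries other than $N_1$ contains $(s,s)$. If the entry at $(a^*,b)$ contains $(s,s)$, then $b$ is an $s$-column. If it is $N_1$, then it contains $(s,c)$, so $\tau_b(c)\neq1$, and $b$ is a $c$-column by Step 3. A column of both kinds would contain only $Z_1$, against normalization.

\smallskip
\emph{Step 5. Counting.}
Over $\cL^{(2)}$ there is a row of type $1$, by Steps 1 and 4. Over $\cL^{(3)}$ there is a row of type $3$. A non-zero entry of such a row is $N_1$ or $F$, so in both cases a $c$-column exists.

A zero entry of a $c$-column is $Z_1$ and lies in a row of type $1$. A non-zero entry of that row is $N_1$ or $F$ and lies in a second $c$-column. A zero entry of this second column lies in a second row of type $1$.

Likewise, a non-zero entry of the $s$-column $b^*$ is $N_2$ and lies in a row of type $2$. A zero entry of that row is $Z_2$ and lies in a second $s$-column. A non-zero entry of this second column lies in a second row of type $2$.

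We have found four different columns and four different rows. Over $\cL^{(3)}$, the row $a^*$ has type $3$ and is a fifth one.\qed
\end{proof}

The lower bounds can be stated in the single-lattice setting of~\cite{AMR}.

\begin{theorem}\label{th.lower}
Let $(p,q)=(3,3)$ if $n=1$, let $(p,q)=(4,4)$ if $n=2$, and let $(p,q)$ be either of $(5,4)$ and $(4,5)$ if $n\geq3$. There is a frame with $n$ conjunctors on a finite distributive lattice $L_1=L_2=P$ that has a $p\times q$ counterexample, and all of whose counterexamples have at least $p$ attributes and at least $q$ objects.
\end{theorem}
\begin{proof}
The case $n=1$ is Example~\ref{ex.one}. Apart from the requirement $L_1=L_2=P$, the other cases follow from Example~\ref{ex.two} and Proposition~\ref{prop.lower}, by transposing to obtain $(4,5)$ and repeating a conjunctor when $n>3$.

To meet that requirement, let $L$ be obtained by placing the chain $P$ below $2^X$ and identifying $p_2$ with $\varnothing$. This lattice is distributive. Let $\pi\colon L\to2^X$ fix $2^X$ and send $P$ to $\varnothing$. The operators $\pi(x)\adj_k\pi(y)$, with values in $P\subseteq L$, preserve suprema in each argument. Their zero and non-zero entries have, respectively, the inverse images under $\pi\times\pi$ of the relations of the old zero and non-zero entries. In particular, none is trivial. Two-colourings pass to the new frame by composition with $\pi$. They pass back by restriction to $2^X$, since by~\eqref{eq.zero} their labels vanish on $P$. Hence the two frames have counterexamples of the same sizes.\qed
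\end{proof}

Therefore no size in Theorem~\ref{th.upper} can be reduced, even if the other dimension is left unbounded.

\section{Faithfulness and first-order axioms}\label{sec.fo}

The boundary conditions, associativity, linearity of the order and the absence of zero-divisors are all first-order properties of a frame. This section shows that conditions of this kind cannot describe the faithful frames exactly. It is enough to consider structures $(L,\leq,\adj)$ with $L_1=L_2=P=L$ and one commutative conjunctor. The bounds, the lattice operations and the implications are definable in this language.

Let $m\geq6$ be an integer or $\infty$, and put $\ZZ_\infty=\ZZ$. Let $\Gamma_m$ be the graph on $\ZZ_m$ in which $k$ is adjacent to $k\pm1$. The family
\[
G_m=\{\varnothing,\ZZ_m\}\cup\big\{\{k\}\mid k\in\ZZ_m\big\}\cup\big\{\{k-1,k+1\}\mid k\in\ZZ_m\big\}
\]
is closed under intersections, so it is a complete lattice under inclusion. Put $x\adj y=\varnothing$ if every element of $x$ is adjacent to every element of $y$, and $x\adj y=\ZZ_m$ otherwise. This operator is commutative. It is a conjunctor, because the set of common neighbours of any $y$ belongs to $G_m$. We denote the resulting frame by $\cG_m$.

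\begin{proposition}\label{prop.parity}
The frame $\cG_m$ is faithful if and only if $m$ is finite and odd.
\end{proposition}
\begin{proof}
No entry is trivial, so the counterexamples are the normalized contexts with a two-colouring.

Let $m$ be odd, and consider a labelling of a normalized context. Every line has a zero entry, so the labels vanish only at $\varnothing$. Every $I_t$ contains the pairs $(\{k\},\{k\pm1\})$, and hence $\rho_a(\{k\})=\tau_b(\{k\pm1\})$ for all $a$, $b$ and $k$. As $2$ generates $\ZZ_m$, all singletons in all lines have the same label $\eps$. If a cell shows a colour at $(x,y)$, then its relation contains $(x,\{k\})$ for $k\in y$, so that colour is $\eps$. Thus there is no two-colouring.

Let $m$ be even or infinite, and take $R=\left(\begin{smallmatrix}\varnothing&\{0\}\\ \{0\}&\varnothing\end{smallmatrix}\right)$. All four entries have the relation $\{(x,y)\mid x\adj y=\varnothing\}$. For non-empty $x$ and $y$, put $\rho(x)=1$ if all elements of $x$ are even, and $\tau(y)=1$ if all elements of $y$ are odd. Let both labels be $-1$ on the other non-empty sets. If two non-empty sets are related, then one consists of even elements and the other of odd elements. Hence labelling both rows with $\rho$ and both columns with $\tau$ gives a two-colouring.\qed
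\end{proof}

The last result of the paper follows from this dependence on parity.

\begin{theorem}\label{th.fo}
Among the frames $(L,\adj)$ with one commutative conjunctor, no set of first-order sentences is satisfied exactly by the faithful ones. Among the finite frames of this kind, no single first-order sentence is satisfied exactly by the faithful ones.
\end{theorem}
\begin{proof}
Let a pair $(k,l)$ of vertices of $\Gamma_m$ represent the set $\{k,l\}$ if they have a common neighbour (which includes the case $k=l$), the set $\ZZ_m$ if they are adjacent, and $\varnothing$ otherwise. Since $m\geq6$, this represents every element of $G_m$. Membership in the represented set is given by a first-order formula that does not depend on $m$, and hence so are equality, inclusion and $\adj$. Therefore each sentence $\varphi$ about frames has a translation $\varphi^*$ about graphs such that $\cG_m\models\varphi$ if and only if $\Gamma_m\models\varphi^*$.

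The models of the theory of acyclic graphs with all degrees equal to two are the disjoint unions of copies of $\Gamma_\infty$. This theory has no finite models and, up to isomorphism, one model in each uncountable cardinality. It is therefore complete, by the \L o\'s--Vaught test~\cite{Mar}. Any finite set of its axioms holds in all sufficiently long cycles. By compactness, $\varphi$ has the same truth value in $\cG_\infty$ and in $\cG_m$ for all sufficiently large $m$.

Consequently, by Proposition~\ref{prop.parity}, a sentence that holds in all the finite faithful frames under consideration also holds in $\cG_\infty$ and in $\cG_m$ for all large even $m$. None of these frames is faithful. The frame $\cG_\infty$ proves the first assertion, and the finite ones prove the second.\qed
\end{proof}

\section{Conclusions and future work}\label{sec.con}

We have characterized the multi-adjoint frames over which a normalized context decomposes into independent subcontexts exactly when its concept lattice decomposes into independent blocks. Any failure of this equivalence, even in an infinite context over infinite lattices, implies a failure in a table with at most twenty cells. The required sizes are $3\times3$ for one conjunctor, $4\times4$ for two, and $5\times4$ together with $4\times5$ for three or more, and each of them is attained by a finite frame. The resulting test takes polynomial time on finite frames, and it cannot be replaced by first-order axioms on arbitrary frames.

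Two questions remain. The recognition algorithm given here is an exhaustive search of high degree, and we have not tried to make it practical. In addition, the conjunctors of Section~\ref{sec.lower} were designed for the lower bound. We do not know the optimal sizes when all conjunctors are required to be commutative and associative, or when the truth values form a chain.

\begin{thebibliography}{99}

\bibitem{AMR24}
R.G. Arag\'on, J. Medina, E. Ram\'irez-Poussa, Factorizing formal contexts from closures of necessity operators, Computational and Applied Mathematics 43 (2024).

\bibitem{AMR}
R.G. Arag\'on, J. Medina, E. Ram\'irez-Poussa, Independent subcontexts and blocks of concept lattices. Definitions and relationships to decompose fuzzy contexts, Fuzzy Sets and Systems 509 (2025) 109345.

\bibitem{BG}
J. Bang-Jensen, G. Gutin, Digraphs: Theory, Algorithms and Applications, 2nd ed., Springer, 2009.

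\bibitem{Bel}
R. B\v{e}lohl\'avek, Reduction and a simple proof of characterization of fuzzy concept lattices, Fundamenta Informaticae 46 (2001) 277--285.

\bibitem{DP}
D. Dubois, H. Prade, Possibility theory and formal concept analysis: characterizing independent sub-contexts, Fuzzy Sets and Systems 196 (2012) 4--16.

\bibitem{GW}
B. Ganter, R. Wille, Formal Concept Analysis: Mathematical Foundations, Springer, 1999.

\bibitem{Lib}
L. Libkin, Elements of Finite Model Theory, Springer, 2004.

\bibitem{Mar}
D. Marker, Model Theory: An Introduction, Springer, 2002.

\bibitem{MOR}
J. Medina, M. Ojeda-Aciego, J. Ruiz-Calvi\~no, Formal concept analysis via multi-adjoint concept lattices, Fuzzy Sets and Systems 160 (2009) 130--144.

\bibitem{Pocs}
J. P\'ocs, Note on generating fuzzy concept lattices via Galois connections, Information Sciences 185 (2012) 128--136.

\bibitem{Pol}
S. Pollandt, Fuzzy-Begriffe: Formale Begriffsanalyse unscharfer Daten, Springer, 1997.

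\bibitem{Ram}
F.P. Ramsey, On a problem of formal logic, Proceedings of the London Mathematical Society (2) 30 (1930) 264--286.

\end{thebibliography}

\end{document}
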